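# On the best rate of bandwidth selection for the ratio estimator of a hazard rate under irregular censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimator of a hazard rate or density from right-censored data can be formed by dividing by an estimated denominator either before or after smoothing. For the first version, cross-validation is known to miss the bandwidth minimizing integrated square error by a relative amount $n^{-1/10}$, at a cost of order $n^{-1}$. We find the minimax rate of bandwidth selection for the second version. We assume that the target has smoothness $s\ge2$, that the weight function is smooth, and that the censoring distribution function has a singularity of order $\theta\in[0,1]$ on a set of dimension $d\in[0,1)$, subject to a scaling condition. Cross-validation still has a cost of order $n^{-1}$, and it is rate optimal if and only if $\theta+d\ge s-1/2$. Otherwise a selector which uses $s$ and $d$ improves on it by a power of $n$. When $s=2$, the best relative rate is $n^{-2/5}$ under censoring at fixed times and $n^{-3/20}$ under uniform accrual, against $n^{-1/4}$ and $n^{-1/8}$ for cross-validation.

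*Key words and phrases.* Bandwidth, censored data, cross-validation, hazard rate, minimax lower bound, singular distribution.

## 1. Introduction

Patil (1993) treats density and hazard rate estimation together by writing the target as a ratio $\eta=g/Q$, where $g$ is the subdensity of the uncensored observations. He defines two kernel estimators. The first, $\eta_n$, weights each observation by an estimate of $1/Q$ and then smooths. The second, $\eta_n^*$, divides a kernel estimate of $g$ by an estimate of $Q$. This ratio estimator goes back to Watson and Leadbetter (1964) and Blum and Susarla (1980). The two are compared by Marron and Padgett (1987) and by Patil, Wells and Marron (1994).

For $\eta_n$, Patil finds that the cross-validation bandwidth lies at relative distance $n^{-1/10}$ from the minimizer of integrated square error (ISE), and that its excess ISE is of order $n^{-1}$. The censoring distribution $H$ is only assumed to be continuous. For smooth densities and complete samples these rates are due to Hall and Marron (1987b). Hall and Marron (1987a) show that they cannot be improved there, and Hall and Johnstone (1992) study the best constant. The indirect cross-validation methods for hazard rates in Gámiz, Martínez-Miranda and Nielsen (2018) change the constant and keep the rate. Faster rates are available for the nonrandom minimizer of mean ISE [Fan and Marron (1992)], which is a different target.

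We ask how well the ISE-minimizing bandwidth of $\eta_n^*$ can be found when $\eta$ is smooth and $H$ is not. This situation is common. Censoring at scheduled times gives $H$ atoms, and uniform accrual followed by a minimum follow-up period gives it a kink. Singular continuous distributions, which Patil's assumptions allow, are a further case. We determine the minimax rate for a two-parameter family containing examples of all three. The rate has three regimes, and in two of them the best excess ISE is smaller than $n^{-1}$ by a power of $n$.

The closest earlier work that we know is van Es (1992). He shows that, for complete samples from a density with finitely many jumps or kinks, cross-validation has a relative rate faster than $n^{-1/10}$. Our Theorem 3.2 is the counterpart of his result in the present setting. Our main result, Theorem 3.1, gives a lower bound for all selectors and a selector which attains it. That selector adapts the presmoothing idea of Hall, Marron and Park (1992), with $\eta_n$ as the pilot for $\eta_n^*$. The lower bound combines the testing approach of Hall and Marron (1987a) with perturbations of the kind used for linear functionals [Donoho and Liu (1991)].

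Section 2 defines the estimators and selectors. Section 3 states and proves the theorems, using lemmas which are proved in Section 4.

## 2. Notation and estimators

Let $X_1^0,\dots,X_n^0$ be i.i.d. lifetimes with distribution function $F^0$ and density $f$. Let $U_1,\dots,U_n$ be i.i.d. censoring times with distribution function $H$, independent of the lifetimes. We observe $X_i=\min(X_i^0,U_i)$ and $\Delta_i=I_{[X_i^0\le U_i]}$. Put $V=1-H$. The measure $G_n=n^{-1}\sum\Delta_i\delta_{X_i}$ has expectation $G$, with density $g=fV$.

The target is $\eta=g/Q$. It is the hazard rate if $Q=(1-F^0)V$ and the density if $Q=V$. We estimate $Q$ by $Q_n=1-F_n$ and $Q_n=(1-F_n)/(1-F_n^0)$, respectively. Here $F_n(x)=(n+1)^{-1}\sum I_{[X_i\le x]}$, and $F_n^0$ is the Kaplan–Meier estimator. All results hold in both cases.

For a kernel $A$ write $A_t=t^{-1}A(\cdot/t)$, and dilate measures in the same way. The two estimators, with kernels $K$ and $\Lambda$, are
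$$
\eta_n^*(x|h)=\frac{K_h*G_n(x)}{Q_n(x)},\qquad 
\eta_n(x|b)=\frac1n\sum_{j}\frac{\Delta_j\Lambda_b(x-X_j)}{Q_n(X_j)} .
$$
The error criterion is
$$
\Gamma(h)=\int\{\eta_n^*(x|h)-\eta(x)\}^2w(x)\,dx .
$$
The bandwidth $h$ is always chosen from $\mathcal H=[n^{-2/3},n^{-1/6}]$. Let $\hat h_0$ minimize $\Gamma$. A *selector* is any statistic with values in $\mathcal H$.

The cross-validation bandwidth $\hat h_c$ minimizes
$$
CV(h)=\int\eta_n^{*2}w-\frac2{n(n-1)}\sum_{i\ne j}\Delta_i\Delta_jK_h(X_i-X_j)\frac{w(X_j)}{Q_n^2(X_j)} .
$$
The smoothed version $\hat h_b$ minimizes
$$
CV_b(h)=\int\eta_n^{*2}w-\frac2{n(n-1)}\sum_{i\ne j}\frac{\Delta_i\Delta_j}{Q_n(X_j)}\int K_h(x-X_i)\Lambda_b(x-X_j)\frac{w(x)}{Q_n(x)}\,dx .
$$
Apart from the omission of diagonal terms, $\hat h_b$ brings $\eta_n^*(\cdot|h)$ as close as possible to $\eta_n(\cdot|b)$.

## 3. Main results

Fix $J=[t_0,t_1]\subset(0,\infty)$, $s\ge2$, $\theta\in[0,1]$ and $d\in[0,1)$. Let $e_\theta(x)=x^\theta I_{[x\ge0]}$, so that $e_0$ is the unit step. We write $|\cdot|$ for Lebesgue measure and $S^r$ for the $r$-neighborhood of a set $S$. The conditions are as follows.

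**C.1.** $K$ is a symmetric probability density with three continuous derivatives. $\Lambda$ is symmetric with two continuous derivatives and integral 1, and its moments of orders $1,\dots,\lceil s\rceil-1$ vanish. Both kernels vanish outside $[-1,1]$. The weight $w\ge0$ has two continuous derivatives and is supported in the interior of $J$.

**C.2.** $F^0$ belongs to the class $\mathcal F$ defined by three inequalities: the Hölder norm of order $s$ of $\eta$ on $J$ is at most $R$, $\inf_J\eta\ge1/R$, and $1-F^0(t_1)\ge1/R$. The constant $R$ is large enough for some $F^0$ to satisfy all three strictly. (For $s=2$, the Hölder condition bounds $\eta$, $\eta'$ and the Lipschitz constant of $\eta'$.)

**C.3.** $H$ is fixed, $H(t_1)<1$, and on $J$
$$
H=\mu*e_\theta+H_0 .
$$
Here $H_0$ is continuous with $|H_0(x+t)-2H_0(x)+H_0(x-t)|\le Ct^{1+\theta}$, and $\mu$ is a finite measure on a compact set $S$ in the interior of $J$. Moreover:

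(a) $\mu(I)\le C|I|^d$ for intervals $I$, and $|S^r|\le Cr^{1-d}$ for $r\le1$.

(b) There is a finite measure $\nu$ with $\int w\,d\nu>0$ such that, for continuous $u$,
$$
r^{-d}\iint I_{[|y-z|\le r]}\,u(y)\,d\mu(y)\,d\mu(z)\to\int u\,d\nu\qquad(r\downarrow0).
$$

Examples are given in Remark 3.1. Put
$$
\gamma=\theta+d,\qquad\beta=1+2\theta+d,\qquad h_n=n^{-1/(\beta+1)},\qquad b_n=n^{-1/(2s+1-d)} .
$$
Thus $0\le\gamma<2$ and $1\le\beta<4$, and $h_n/b_n\to0$ if and only if $\gamma<s-1/2$. We shall see that $\hat h_0$ is of order $h_n$ and $\Gamma(\hat h_0)$ is of order $h_n^\beta$. Define
$$
r_n=\begin{cases}b_n^s+h_n^{1/2}(h_n/b_n)^{2-\beta/2},&\gamma<s-1/2,\\[2pt] h_n^{1/2},&\gamma\ge s-1/2 .\end{cases}
$$

**THEOREM 3.1.** *Assume* C.1–C.3.

(i) *With the infimum taken over all selectors, including those which use knowledge of $H$,*
$$
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\inf_{\hat h}\sup_{F^0\in\mathcal F}
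P\Big[\Big|\frac{\hat h-\hat h_0}{\hat h_0}\Big|>\varepsilon r_n\ \text{ and }\ \Gamma(\hat h)-\Gamma(\hat h_0)>\varepsilon h_n^\beta r_n^2\Big]=1 .
$$

(ii) *Let $\hat h=\hat h_b$ with $b=b_n$ if $\gamma<s-1/2$, and let $\hat h=\hat h_c$ otherwise. Then, uniformly over $\mathcal F$,*
$$
\frac{\hat h-\hat h_0}{\hat h_0}=O_p(r_n),\qquad\Gamma(\hat h)-\Gamma(\hat h_0)=O_p(h_n^\beta r_n^2).
$$

The second theorem describes cross-validation in all regimes. Its constants are defined below.

**THEOREM 3.2.** *Under* C.1–C.3, *for each $F^0\in\mathcal F$,*
$$
\bar h^{-1/2}\,\frac{\hat h_c-\hat h_0}{\hat h_0}\to_LN\Big(0,\frac{4v}{(1+\beta)^2a^2}\Big),\qquad 
n\{\Gamma(\hat h_c)-\Gamma(\hat h_0)\}\to_L\frac{2v}{(1+\beta)a}\chi_1^2,
$$
*where $\bar h\asymp h_n$ and $a,v>0$. Consequently cross-validation attains the minimax rate if and only if $\theta+d\ge s-1/2$.*

To define the constants, let $\mathcal A$ be the set of symmetric finite signed measures with compact support and total mass zero. For $A\in\mathcal A$ put $\alpha=A*e_\theta$ and
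$$
\|A\|_*^2=\int\alpha^2\quad(d=0),\qquad\|A\|_*^2=\frac d2\iint\alpha(x)\alpha(y)|x-y|^{d-1}dx\,dy\quad(d>0).
$$
This is positive if $A\neq0$, because $\alpha\ne0$ (take Laplace transforms) and the Riesz kernel is strictly positive definite. Write $\nu(u)=\frac12\int\{u(x+)+u(x-)\}\,d\nu(x)$.

Let $D=h\,d/dh$. Then $DK_h=\rho_h$, where $\rho(x)=-K(x)-xK'(x)$. Each of $DK_h$, $D^2K_h$ and $D^3K_h$ is the dilation of a bounded kernel in $\mathcal A$. Set
$$
a=\int K^2\int\frac{\eta w}Q,\qquad c=\|K-\delta_0\|_*^2\;\nu\Big(\frac{f^2w}{Q^2}\Big),\qquad m(h)=\frac a{nh}+ch^\beta,
$$
$$
\bar h=\Big(\frac a{\beta cn}\Big)^{1/(\beta+1)},\qquad 
v=2\int\rho^2\int\Big(\frac{\eta w}Q\Big)^2+\frac a{\beta c}\,\|\rho\|_*^2\;\nu\Big(\frac{f^2\eta w^2}{Q^3}\Big).
$$
The bandwidth $\bar h$ minimizes $m$. The constants $a$ and $c$ are bounded away from zero and infinity over $\mathcal F$. Put $\mathcal N=[\bar h/2,2\bar h]$.

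**REMARK 3.1 (Examples).**

(i) Any finitely supported $\mu$ with an atom in $\{w>0\}$ satisfies (a) and (b), with $d=0$ and $\nu=\sum\mu\{y\}^2\delta_y$. The case $\theta=0$ covers censoring at fixed times. The case $\theta=1$ covers censoring uniform on an interval which begins in $\{w>0\}$ and ends beyond $t_1$, as under uniform accrual. Independent smooth dropout may be added in both cases. For $s=2$ one may take $\Lambda=K$, and the rates are:

| | Relative error of $\hat h_c$ | Best relative error | Excess ISE of $\hat h_c$ | Best excess ISE |
|---|---|---|---|---|
| Fixed times | $n^{-1/4}$ | $n^{-2/5}$ | $n^{-1}$ | $n^{-13/10}$ |
| Uniform accrual | $n^{-1/8}$ | $n^{-3/20}$ | $n^{-1}$ | $n^{-21/20}$ |

(ii) Every pair $(\theta,d)$ with $0<d<1$ also occurs. Take positive $p_1,p_2$ with sum 1 and $\log p_1/\log p_2$ irrational. Let $\mu$ be the self-similar measure with weights $p_i$ on a Cantor set in $\{w>0\}$ with ratios $p_i^{1/d}$. Property (a) is standard.

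Property (b) follows from a renewal argument, as in Lau and Wang (1993). The function $Z(t)=e^{dt}(\mu\times\mu)\{|y-z|\le e^{-t}\}$ vanishes at $-\infty$ and satisfies
$$
Z(t)=\sum_i p_iZ(t+d^{-1}\log p_i)+\zeta(t).
$$
Here $\zeta(t)$ is $e^{dt}$ times a bounded, nonnegative, monotone function which is not identically zero and vanishes for large $t$. By the key renewal theorem $Z(\infty)$ exists and is positive. Rescaling to each cylinder set gives (b) with $\nu=Z(\infty)\mu$. Now let $H$ be a small multiple of $\mu*e_\theta$ on $[0,t_1]$.

(iii) For $\theta=0$ the last example is singular continuous on $J$. If $s=2$, then $r_n\asymp n^{-p}$ with
$$
p=\min\Big\{\frac2{5-d},\ \frac1{5-d}+\frac{1-d}{2+d}\Big\}.
$$
This exponent rises from $2/5$ to about $0.44$ at $d=(7-\sqrt{37})/2$, and then falls to $1/4$. For $s=2$, $\theta=1$ and $d\ge1/2$, cross-validation is optimal with exponent $1/(8+2d)$, which tends to the classical $1/10$ as $d\to1$.

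**REMARK 3.2 (Source of the rate).** The only unobserved part of $D\Gamma(h)$ is the linear functional $\int(\rho_h*G_n)\eta w/Q_n$ of $\eta$. Its integrand oscillates at scale $h$. Cross-validation incurs the noise at that scale, although a sufficiently smooth $\eta$ has almost no component there. At coarser scales two parts of the functional remain. One comes from the product of the irregularities of $g$ and $1/Q$, and gives the first term of $r_n$. The other is linear in the irregularity of $g$, and gives the second.

**REMARK 3.3 (Scope).** The theorems concern $\eta_n^*$ with a smooth weight, whereas Patil's concern $\eta_n$ with an indicator weight. They are not a reason to prefer $\eta_n^*$: under C.3 its smallest ISE is of larger order than the $n^{-4/5}$ available to $\eta_n$. As with plug-in methods [Loader (1999)], the gain in selection comes from a pilot which is better than the estimator being tuned. The pilot uses $s$ and $d$, and we do not study adaptation to them.

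In the proofs, the constants in $\lesssim$ and the terms $o$, $O_p$ and $o_p$ are uniform over $\mathcal F$, unless $F^0$ is said to be fixed.

**PROOF OF THEOREM 3.1.** We first record two consequences of Lemma 4.2. The ratio $Dm/m$ is a fixed increasing function of $h/\bar h$ which vanishes at 1. Hence $\hat h_0/\bar h\to_P1$. Since $D^2m\ge m$, with probability tending to 1,
$$
\Gamma(h)-\Gamma(\hat h_0)\gtrsim h_n^\beta\log^2(h/\hat h_0)\qquad\text{for all }h\in\mathcal H. \tag{3.1}
$$
Next let $\hat h$ minimize a criterion whose $D$-derivative is $D\Gamma-2Y$, where $\sup_{\mathcal H}|Y|/m\to_P0$. For the same reason $\hat h/\bar h\to_P1$, and so $D\Gamma(\hat h)=2Y(\hat h)$ with probability tending to 1. Put $m_2=D^2m(\bar h)=(1+\beta)a/(n\bar h)\asymp h_n^\beta$. Taylor expansion in $\log h$ gives
$$
\log\frac{\hat h}{\hat h_0}=\{2+o_p(1)\}\frac{Y(\hat h)}{m_2},\qquad
\Gamma(\hat h)-\Gamma(\hat h_0)=\{\tfrac12+o_p(1)\}\,m_2\log^2\frac{\hat h}{\hat h_0}. \tag{3.2}
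$$
Part (ii) follows from (3.2), with Lemma 4.5 if $\gamma<s-1/2$ and Lemma 4.6 otherwise.

For part (i), fix a lifetime distribution satisfying C.2 strictly. Denote its target by $\eta_{(0)}$ and the law of the data by $P_0$. Let $\varphi$ be the function in Lemma 4.7. Fix an integer $N$ and put
$$
\eta_{(j)}=\eta_{(0)}+jN^{-2}\varphi,\qquad j=1,\dots,N.
$$
In the density case, restore total mass 1 by multiplying the density beyond $t_1$ by a constant. For large $N$ these alternatives belong to $\mathcal F$.

In the hazard case the likelihood ratio of one lifetime is $(\eta_{(j)}/\eta_{(0)})\exp(-jN^{-2}\int_0^x\varphi)$. In either case, therefore, the $\chi^2$ divergence for one lifetime is $O(N^{-2}\|\varphi\|_2^2)=O(N^{-2}n^{-1})$. Censoring by the same $H$ cannot increase it. Thus the laws $P_j$ of the data are within $C/N$ of $P_0$ in total variation.

For a given data set, let $\Gamma_j$ be the ISE computed with $\eta_{(j)}$, and let $\hat h_{0j}$ minimize it. Then
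$$
D\Gamma_j(h)=D\Gamma_0(h)-2jN^{-2}\ell_h(\varphi),\qquad \ell_h(\varphi)=\int(\rho_h*G_n)\frac{\varphi w}{Q_n}. \tag{3.3}
$$
We work under $P_0$. By Lemma 4.2 and the Schwarz inequality, $\ell_h(\varphi)$ and $D\ell_h(\varphi)$ are $O_p(\{m(h)/n\}^{1/2})=o_p(m(h))$ uniformly on $\mathcal H$. So (3.1) holds for every $\Gamma_j$, each $\hat h_{0j}/\bar h\to_P1$, and $D^2\Gamma_j\asymp h_n^\beta$ on $\mathcal N$ with probability tending to 1.

For $i\ne j$, (3.3) and Lemma 4.7 give
$$
|D\Gamma_i(\hat h_{0j})|=2|i-j|N^{-2}\,|\ell_{\hat h_{0j}}(\varphi)|\gtrsim N^{-2}h_n^\beta r_n .
$$
Hence $|\log(\hat h_{0i}/\hat h_{0j})|\gtrsim N^{-2}r_n$. These statements hold on an event which does not depend on the selector and whose $P_0$-probability tends to 1.

Given a selector $\hat h$, let $B_j$ be the event that
$$
|\hat h/\hat h_{0j}-1|\le\varepsilon r_n\quad\text{or}\quad\Gamma_j(\hat h)-\Gamma_j(\hat h_{0j})\le\varepsilon h_n^\beta r_n^2 .
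$$
By (3.1) and the separation just proved, the $B_j$ are disjoint on the event above if $\varepsilon$ is small enough in terms of $N$. So some $j$ has $P_0(B_j)\le1/N+o(1)$, and then $P_j(B_j)\le(1+C)/N+o(1)$. Since $N$ is arbitrary, (i) follows. □

**PROOF OF THEOREM 3.2.** Apply (3.2) to the process $Y_c$ of Lemma 4.6. That lemma gives $n\bar h^{1/2}Y_c(\hat h_c)\to_LN(0,v)$, and substituting the value of $m_2$ gives both limits. If $\gamma<s-1/2$, then $r_n/h_n^{1/2}\to0$ at a polynomial rate, because $\beta<4$, $b_n^s\le n^{-2/5}$ and $h_n^{1/2}\ge n^{-1/4}$. The last assertion now follows from Theorem 3.1. □

## 4. Lemmas

Conditions C.1–C.3 are assumed throughout. Put
$$
W=w/Q,\qquad\Omega=w/Q^2,\qquad\nabla_tu(x)=u(x+t)-2u(x)+u(x-t).
$$
For $A\in\mathcal A$ we have $A_t*u=\frac12\int\nabla_{ty}u\,dA(y)$. Bounds on $\nabla_t$ therefore carry over to $A_t$, with constants depending only on the support and proportional to the total variation of $A$.

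Let $J_0$ be a compact interval in the interior of $J$ whose interior contains the support of $w$. Norms are taken over $J_0$, and all increments and bandwidths are small. Let $M$ be an infinitely differentiable symmetric probability density supported in $[-1,1]$.

We use two standard properties of $Q_n$.

**(Q1)** $\sup_J|Q_n-Q|=O_p(n^{-1/2})$ uniformly over $\mathcal F$.

**(Q2)** For fixed $F^0$ and $\varepsilon>0$, there is a finite partition of $J$ into intervals such that, for large $n$, with probability at least $1-\varepsilon$, the oscillation of $n^{1/2}(Q_n-Q)$ on every interval is at most $\varepsilon$.

The first follows from the Dvoretzky–Kiefer–Wolfowitz inequality and its Kaplan–Meier version [Bitouzé, Laurent and Massart (1999)]. The second follows from weak convergence of the empirical and Kaplan–Meier processes [Gill (1980)].

By (Q1) we may work on the event $\sup_J|Q_n-Q|\le C_0n^{-1/2}$, where $C_0$ is large and fixed. We write $E'$ for expectation restricted to this event. Suprema over $h$ are handled by
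$$
\sup_{h'\le h\le h''}|Y(h)-Y(h')|\le\int_{h'}^{h''}|DY(h)|\,\frac{dh}h. \tag{4.1}
$$

**LEMMA 4.1.** *For intervals $I\subset J_0$,*
$$
\int_I|\nabla_tg|\lesssim t^{1+\theta}|I|^d,\qquad 
\|\nabla_tg\|_\infty+\|\nabla_tW\|_\infty\lesssim t^\gamma,\qquad
\|\nabla_tg\|_2+\|\nabla_tW\|_2\lesssim t^{\beta/2}, \tag{4.2}
$$
*and $\|W(\cdot+t)-W\|_\infty\lesssim t^{\gamma/2}$. If $\gamma>0$, then*
$$
\|\nabla_tW+(W/g)\nabla_tg\|_2=o(t^{\beta/2}). \tag{4.3}
$$
*If $A\in\mathcal A$ and $u$ is a power of $V$ times a continuous function supported in $J_0$, then*
$$
t^{-\beta}\int(A_t*g)^2u\to\|A\|_*^2\,\nu(f^2u)\qquad(t\downarrow0). \tag{4.4}
$$

PROOF. For $A\in\mathcal A$ we have $A_t*e_\theta=t^\theta\alpha(\cdot/t)$. The function $\alpha$ is bounded. It has compact support if $\theta\in\{0,1\}$, and it is $O(|x|^{\theta-2})$ otherwise. Thus $|\alpha(x)|\lesssim(1+|x|)^{-p}$ for some $p>1$, and C.3(a) gives
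$$
\sup_x\int|\alpha((x-y)/t)|\,d\mu(y)\lesssim t^d. \tag{4.5}
$$
Together with Fubini's theorem and the condition on $H_0$, this shows that
$$
\|\nabla_tV\|_\infty\lesssim t^\gamma,\qquad\int_I|\nabla_tV|\lesssim t^{1+\theta}|I|^d,\qquad\|\nabla_tV\|_2^2\lesssim t^\beta .
$$

Let $\omega_t(x)=V(x-t)-V(x+t)$, which lies in $[0,1]$, and let $\bar\omega_t=\|\omega_t\|_\infty$. By monotonicity $\|\omega_t\|_1\le2t$. Iterating the identity
$$
2\{V(x+t)-V(x)\}=V(x+2t)-V(x)-\nabla_tV(x+t)
$$
gives Marchaud's bound $\bar\omega_t\lesssim t^{\min(\gamma,1)}\log(1/t)$. Since $\gamma<2$, $\beta<4$ and $\beta\le1+2\gamma$, it follows that
$$
t\bar\omega_t\lesssim t^\gamma,\qquad t^3\bar\omega_t=o(t^\beta),\qquad\bar\omega_t^2\lesssim t^\gamma,\qquad t\bar\omega_t^3\lesssim t^\beta. \tag{4.6}
$$
The last two bounds hold with $o$ when $\gamma>0$.

The functions $f$ and $wV/Q$ have Lipschitz derivatives, and $V$ is bounded below. Taylor's theorem therefore gives
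$$
\nabla_tg=f\nabla_tV+O(t\omega_t+t^2),\qquad\nabla_tW=-(W/V)\nabla_tV+O(\omega_t^2+t^2). \tag{4.7}
$$
Now (4.6) yields (4.3) and all the asserted supremum and $L^2$ bounds.

For the first bound in (4.2), suppose that $|I|\ge t$. The $H$-measure of $I^t$ is $O(|I|^{\gamma-1})$ by (4.6), so
$$
\int_It\omega_t\lesssim t^2|I|^{\gamma-1}\le t^{1+\theta}|I|^d .
$$
If $|I|<t$, use instead $|I|t^\gamma\le t^{1+\theta}|I|^d$.

It remains to prove (4.4). By (4.6) and (4.7), up to an error $o(t^{\beta/2})$ in $L^2$,
$$
A_t*g(x)=-f(x)\,t^\theta\int\alpha((x-y)/t)\,d\mu(y).
$$
If $\gamma=0$, then $S$ is finite and $\alpha$ is odd almost everywhere, with compact support. A change of variable at each atom gives (4.4).

If $\gamma>0$, then $u_1=f^2u$ is continuous, and we may suppose it nonnegative. Expand the square as an integral with respect to $d\mu(y)\,d\mu(z)$. By (4.5) and dominated convergence, $u_1(x)$ may be replaced by $u_1(y)$. The left side of (4.4) becomes
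$$
t^{-d}\iint q(|y-z|/t)\,u_1(y)\,d\mu(y)\,d\mu(z)+o(1),\qquad q(r)=\int\alpha(x)\alpha(x+r)\,dx .
$$
The function $q$ is continuous and $O((1+r)^{-p})$. Under the measure $t^{-d}u_1(y)\,d\mu\,d\mu$, the set $\{|y-z|/t\le r\}$ has mass $O(r^d)$, and this mass tends to $r^d\nu(u_1)$ by C.3(b). The limit is thus $\nu(u_1)\int_0^\infty q(r)\,d(r^d)$, read as $\nu(u_1)q(0)$ when $d=0$. This proves (4.4).

The convergence is uniform when $f^2u$ ranges over a set which is precompact in the supremum norm. This is so in all our applications. □

**LEMMA 4.2.** *For $j=0,1,2$,*
$$
\sup_{\mathcal H}\frac{|D^j\Gamma-D^jm|}m\to_P0,\qquad\sup_{\mathcal H}\frac1m\int\{D^j(K_h*G_n-g)\}^2w=O_p(1).
$$

PROOF. Write $Z_j=D^j(K_h*G_n-g)=\xi_j+EZ_j$ for $j\le3$. Each $EZ_j$ has the form $A_h*g$ with $A\in\mathcal A$.

Let $B(h)=\int(EZ_0)^2\Omega$. By (4.4) and polarization, $B(h)/h^\beta\to c$, and $h^{-\beta}D^jB$ converges for $j=1,2$. Integration with respect to $dh/h$ over $[h,2h]$ identifies the limits as $\beta^jc$. Also
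$$
E\int\xi_j\xi_k\Omega=n^{-1}\int D^jK_h\,D^kK_h\int g\Omega+o\{(nh)^{-1}\}.
$$
Since $\int K_h^2=h^{-1}\int K^2$, we obtain $D^jE\int Z_0^2\Omega=D^jm+o(m)$ uniformly on $\mathcal H$, for $j\le2$.

The variance of $\int Z_jZ_k\Omega$ has three kinds of contribution. The terms linear in $\xi$ give $O(h^\beta/n)$, by (4.2). The diagonal of the quadratic term gives $O(n^{-3}h^{-2})$. Its off-diagonal part is a degenerate $U$-statistic whose kernel has second moment $O(1/h)$, and gives $O(n^{-2}h^{-1})$. Each of these is $O(hm^2)$.

Apply (4.1) to $m^{-1}\int(Z_jZ_k-EZ_jZ_k)\Omega$ for $j,k\le2$, noting that $|Dm|\lesssim m$. The supremum of its absolute value on $\mathcal H$ has expectation $O(n^{-1/12})$. This proves the second assertion, and the first with $\int Z_0^2\Omega$ in place of $\Gamma$.

Finally, $\Gamma=\int\{Z_0+\eta(Q-Q_n)\}^2w/Q_n^2$. By (Q1) and the Schwarz inequality, replacing $Q_n$ by $Q$ changes $D^j\Gamma$ by $O_p(\{m/n\}^{1/2})=o_p(m)$, uniformly on $\mathcal H$. □

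In Lemmas 4.3 and 4.4 we take $h\in\mathcal N$, $b\asymp\max(h_n,b_n)$ and $h\le b$. A function $\phi$ is called *$b$-smooth* if it has a Lipschitz derivative and $\|\phi^{(j)}\|_\infty\lesssim b^{-j}$ for $j=0,1,2$. Put
$$
\tau=h^\beta+h^2b^{\theta-1},\qquad\sigma=h^{\beta/2}+(h/b)^2,\qquad T_h(\phi)=\int(\rho_h*g)\phi W .
$$
Substitution of the definitions shows that
$$
(nb^{1-d})^{-1/2}\,\tau\asymp h_n^\beta r_n. \tag{4.8}
$$
Both lemmas also hold, with the same proofs, when $\rho_h$ is replaced by $D\rho_h$.

**LEMMA 4.3.** *Let $U$ vanish outside an interval $I$ and outside the support of $w$. Suppose that $|U|\le C_1$ and $|\nabla_tU|\le C_1(t/b)^2+C_2t^\gamma$ for $t\le b$. Then*
$$
\Big|\int(\rho_h*g)U\Big|\lesssim|I|^d\{C_1h^2b^{\theta-1}+C_2(h^\beta+h^2b^{\beta-2}\log n)\}. \tag{4.9}
$$
*In particular, $|T_h(\phi)|\lesssim|I|^d\tau$ if $\phi$ is $b$-smooth and $\phi w$ vanishes outside $I$.*

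PROOF. Put $\Phi(t)=\int(\nabla_tg)U$ and $\Psi(t)=\int\nabla_tg\,\nabla_tU$. Then
$$
\int(\rho_h*g)U=\int_0^h\rho_h(y)\Phi(y)\,dy. \tag{4.10}
$$
The operator identity $\nabla_{2t}=4\nabla_t+\nabla_t\nabla_t$ gives $\Phi(2t)=4\Phi(t)+\Psi(t)$. For $0<y\le h$, choose $l\ge0$ with $b\le2^ly<2b$. Then
$$
\Phi(y)=4^{-l}\Phi(2^ly)-\sum_{j=0}^{l-1}4^{-j-1}\Psi(2^jy). \tag{4.11}
$$
By (4.2), applied to $I$ and its translates by $\pm t$,
$$
|\Phi(t)|\lesssim C_1|I|^dt^{1+\theta},\qquad|\Psi(t)|\lesssim|I|^d\{C_1t^{1+\theta}(t/b)^2+C_2t^\beta\}.
$$
The terms in (4.11) containing $C_1$ sum to $O(C_1|I|^dy^2b^{\theta-1})$. Those containing $C_2$ sum to $O(C_2|I|^d)$ times $y^\beta$, $y^2\log(4b/y)$ or $y^2b^{\beta-2}$, according as $\beta<2$, $\beta=2$ or $\beta>2$. This proves (4.9).

For $U=\phi W$, Lemma 4.1 gives
$$
|\nabla_tU|\lesssim(t/b)^2+(t/b)t^{\gamma/2}+t^\gamma\lesssim(t/b)^2+t^\gamma .
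$$
Also $h^2b^{\beta-2}\log n=o(\tau)$, because $b^\gamma\log n\to0$ if $\gamma>0$, and $(h/b)\log n\to0$ if $\gamma=0$. □

**LEMMA 4.4.** *If $\phi$ is $b$-smooth, then $\|\rho_h*(\phi W)\|_2\lesssim\sigma$. The function*
$$
k(y,z)=\int\rho_h(x-y)\Lambda_b(x-z)W(x)\,dx
$$
*satisfies $(\iint k^2)^{1/2}\lesssim b^{-1/2}\sigma$.*

PROOF. Let $\tilde W=M_h*W$. Since $\delta_0-M$ and $M''$ belong to $\mathcal A$, (4.2) gives $\|W-\tilde W\|_2+h^2\|\tilde W''\|_2\lesssim h^{\beta/2}$. Integration by parts gives $\|\tilde W'\|_2^2\le\|\tilde W\|_2\|\tilde W''\|_2$, so $h^2b^{-1}\|\tilde W'\|_2\lesssim\sigma$. The first assertion now follows from
$$
\|\rho_h*(\phi W)\|_2\lesssim\|\phi(W-\tilde W)\|_2+h^2\sum_{j=0}^2\|\phi^{(j)}\tilde W^{(2-j)}\|_2 .
$$
For the second, take $\phi=\Lambda_b(\cdot-z)$ in this inequality, square, and integrate over $z$. □

**LEMMA 4.5.** *Let $\gamma<s-1/2$, $b=b_n$ and $Y_b=\frac12D(\Gamma-CV_b)$. Then $\sup_{\mathcal H}|Y_b|/m\to_P0$ and $\sup_{\mathcal N}|Y_b|=O_p(h_n^\beta r_n)$.*

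PROOF. Adding and subtracting the diagonal gives $Y_b(h)=\int\Xi_h\,w/Q_n$, where
$$
\Xi_h(x)=\rho_h*G_n(x)\Big\{\frac{n\,\eta_n(x|b)}{n-1}-\eta(x)\Big\}-\frac1{n(n-1)}\sum_i\frac{\Delta_i\rho_h(x-X_i)\Lambda_b(x-X_i)}{Q_n(X_i)} .
$$
On the event defining $E'$, the last term has $L^1$ norm $O\{(nb)^{-1}\}$ for all $h$. The squared $L^2$ norm of the expression in braces has $E'$-expectation $O\{(nb)^{-1}+b^{2s}+n^{-1}\}=O\{(nb)^{-1}\}$. Since $(nb)^{-1}=o(\min m)$, the first assertion follows from Lemma 4.2 and the Schwarz inequality.

Now let $h\in\mathcal N$. We have $(nb)^{-1/2}=b^{s-d/2}$, and
$$
n^{-1/2}b^{-d/2}\sigma\asymp h^{\beta+1/2}b^{-d/2}+h^2b^{\theta-1}\,b^{s-1/2-\gamma}=o(\tau). \tag{4.12}
$$
Hence $n^{-1}b^{-1/2}\sigma\lesssim b^s\tau$. We shall show that
$$
E'|Y_b(h)|\lesssim b^s\tau. \tag{4.13}
$$

By the bounds in the first paragraph, replacing $w/Q_n$ by $W$ produces an error with $E'$-mean absolute value $O(n^{-1}b^{-1/2}h^{\beta/2})=O(b^s\tau)$. Put $\psi=\Lambda_b*\{(\rho_h*g)W\}$. Let $G_{nj}$ be $G_n$ computed without observation $j$, and put $\zeta_j=\int k(y,X_j)\,d(G_{nj}-G)(y)$. Then $\int\Xi_hW=Y_1+Y_2$, where
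$$
Y_1=\int\frac\psi{Q_n}\,dG_n-T_h(\eta),\qquad
Y_2=\frac1n\sum_j\frac{\Delta_j\zeta_j}{Q_n(X_j)}-\int\rho_h*(\eta W)\,d(G_n-G).
$$
Let $\pi=\Lambda_b*\eta-\eta$. By C.1 and C.2, $b^{-s}\pi$ is $b$-smooth.

Consider $Y_1$. Lemma 4.3 with $\phi=b\Lambda_b(\cdot-z)$ gives $\|\psi\|_\infty\lesssim b^{d-1}\tau$. With $\phi=\Lambda_b*\operatorname{sign}\psi$ it gives $\|\psi\|_1\lesssim\tau$. Therefore
$$
n^{-1/2}\|\psi\|_2\lesssim(nb^{1-d})^{-1/2}\tau=b^s\tau .
$$
Replacing $Q_n$ by $Q$ in $Y_1$ costs $O(n^{-1/2}\|\psi\|_1)$ in $E'$-mean. After this replacement, $Y_1$ has standard deviation $O(n^{-1/2}\|\psi\|_2)$ and mean $T_h(\pi)=O(b^s\tau)$.

Consider $Y_2$. Conditioning on observation $j$ and using Lemma 4.4, we find $E\Delta_j|\zeta_j|\lesssim(nb)^{-1/2}\sigma$. So replacing $Q_n$ by $Q$ costs $O(n^{-1}b^{-1/2}\sigma)$. After this replacement, the Hoeffding decomposition writes $Y_2$ as a degenerate $U$-statistic plus
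$$
\int\rho_h*(\pi W)\,d(G_n-G).
$$
By Lemma 4.4, these two centered terms have standard deviations $O(n^{-1}b^{-1/2}\sigma)$ and $O(n^{-1/2}b^s\sigma)$. Both are $O(b^s\tau)$ by (4.12). This proves (4.13).

The same bound holds for $DY_b$, in which $D\rho_h$ replaces $\rho_h$. Now (4.1) and (4.8) complete the proof. □

**LEMMA 4.6.** *Let $Y_c=\frac12D(\Gamma-CV)$. Then $\sup_{\mathcal H}|Y_c|/m\to_P0$ and $\sup_{\mathcal N}|Y_c|=O_p(h_n^{\beta+1/2})$. If $F^0$ is fixed and $\hat h/\bar h\to_P1$, then $n\bar h^{1/2}Y_c(\hat h)\to_LN(0,v)$.*

PROOF. For bounded $u$ supported in $J_0$, put
$$
L_1(u)=\frac1n\sum_j\Delta_j\,(\rho_h*G_{nj})(X_j)\,u(X_j),\qquad L_2(u)=\int(\rho_h*G_n)\eta u .
$$
Then $Y_c=L_1(w/Q_n^2)-L_2(w/Q_n)$. Let $\bar Y=L_1(\Omega)-L_2(W)$. By (4.2) and the usual variance bound for a kernel estimator,
$$
E\sup_{|u|\le1}|L_i(u)|\lesssim m(h)^{1/2},\qquad i=1,2. \tag{4.14}
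$$
Thus $E'|Y_c-\bar Y|\lesssim(m/n)^{1/2}$.

The Hoeffding decomposition of $\bar Y$ has two terms. One is $\int(\rho_h*g)\Omega\,d(G_n-G)$. The other is the degenerate part of the $U$-statistic with kernel $\Delta_i\Delta_j\rho_h(X_i-X_j)\Omega(X_j)$. By (4.2), $\{\int(\rho_h*g)\Omega g\}^2=O(h^{2+2\theta})=o(h^\beta)$. Hence $E\bar Y=0$ and, by (4.4),
$$
\operatorname{Var}\bar Y\sim\frac{h^\beta}n\|\rho\|_*^2\,\nu(f^2g\Omega^2)+\frac2{n^2h}\int\rho^2\int g^2\Omega^2 . \tag{4.15}
$$
It follows that $E'|Y_c|\lesssim(m/n)^{1/2}\lesssim h^{1/2}m$ on $\mathcal H$, and the same bound holds for $DY_c$.

The first two assertions follow by applying (4.1) to $Y_c/m$ and to $Y_c$. Applied on $[\bar he^{-\varepsilon},\bar he^\varepsilon]$ with $\varepsilon\downarrow0$, (4.1) also shows that $Y_c(\hat h)-Y_c(\bar h)=o_p(n^{-1}\bar h^{-1/2})$.

Now fix $F^0$ and take $h=\bar h$. For a fixed interval $I\subset J_0$, the value of $L_i$ at the indicator of $I$ has mean $O(h^{1+\theta})$ and variance $O(n^{-1})$. It is therefore $o_p(m^{1/2})$. By (Q1), (Q2) and the monotonicity of $Q$, each of $n^{1/2}w(Q_n^{-j}-Q^{-j})$, $j=1,2$, is within $\varepsilon$ of a step function with probability at least $1-\varepsilon$ for large $n$. This step function has fixed intervals and $O_p(1)$ values. With (4.14) we conclude that
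$$
Y_c-\bar Y=o_p(\{m/n\}^{1/2})=o_p(n^{-1}\bar h^{-1/2}).
$$

Finally we use Theorem 2.1 of Jammalamadaka and Janson (1986). Let $O_i$ be i.i.d., let $\kappa_n$ be bounded and symmetric, and let $s_n^2$ be the variance of $\sum_{i<j}\kappa_n(O_i,O_j)$. The theorem says that the standardized sum is asymptotically standard normal if $\sup|\kappa_n|=o(s_n)$ and $\sup_xE|\kappa_n(x,O_1)|=o(s_n/n)$.

The variable $n(n-1)\bar Y$ is such a sum, with $O_i=(X_i,\Delta_i)$ and
$$
\kappa_n(O_i,O_j)=\Delta_i\Delta_j\rho_h(X_i-X_j)\{\Omega(X_i)+\Omega(X_j)\}-\sum_{l\in\{i,j\}}\Delta_l\,\rho_h*(g\Omega)(X_l).
$$
The two suprema are $O(1/\bar h)$ and $O(1)$. By (4.15), $s_n^2\sim vn^2/\bar h$, so both conditions hold. □

**LEMMA 4.7.** *Fix $F^0\in\mathcal F$. There are nonrandom infinitely differentiable functions $\varphi=\varphi_n$, supported in $J$, with bounded Hölder norms of order $s$ and with $\|\varphi\|_{L^2(J)}^2\lesssim1/n$, such that, with probability tending to* 1,
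$$
\inf_{h\in\mathcal N}|\ell_h(\varphi)|\gtrsim h_n^\beta r_n .
$$

PROOF. Let $b=L\max(h_n,b_n)$, where $L$ is a large constant. We shall construct $\chi$, supported in $J$, such that
$$
\sup|\chi^{(j)}|=O(b^{-j})\ \text{ for each }j\ge0,\qquad\int\chi^2\lesssim b^{1-d},\qquad T_h(\chi)\gtrsim\tau\ \text{ on }\mathcal N. \tag{4.16}
$$

Given $\chi$, put $\varphi=(nb^{1-d})^{-1/2}\chi$. Since $b\ge b_n$, the multiplier is at most $b^s$, and both norm conditions hold. By Lemmas 4.2 and 4.4, (Q1) and (4.1),
$$
\sup_{\mathcal N}|\ell_h(\chi)-T_h(\chi)|=O_p(n^{-1/2}\sigma).
$$
This is $o_p(\tau)$. For $\gamma<s-1/2$ that follows from (4.12). Otherwise $d\ge1/2$, $\sigma=O(1)$, $\tau\asymp h^{1+\theta}$ and $n^{-1/2}\asymp h^{1+\theta+d/2}$. The lemma then follows from (4.8). The construction of $\chi$ depends on which term of $\tau$ dominates.

*Case 1: $h_n^\beta=o(h_n^2b^{\theta-1})$.* This forces $\gamma>0$, and it always holds when $\gamma\ge s-1/2$. Choose a continuous $u\ge0$, with compact support in $\{w>0\}$ and $\nu(u)>0$. Put $A=M''$ and
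$$
\chi_0=b^{-\gamma}M_b*\{u\,(A_b*g)\},\qquad\chi=\frac{\chi_0}{M_b*W},
$$
with $\chi=0$ off the support of $\chi_0$. The denominator is bounded below near that support. The first two parts of (4.16) follow from (4.2), since $\beta-2\gamma=1-d$.

Write $\chi W=\chi_0+U$, where $U=\chi(W-M_b*W)$. The main term of $T_h(\chi)$ is
$$
\int(\rho_h*g)\chi_0=b^{-\gamma}\int\{(\rho_{h/b}*M)_b*g\}\,(A_b*g)\,u .
$$
As $\varepsilon\to0$, we have $\varepsilon^{-2}\rho_\varepsilon*M\to k_2A$ in $L^1$, where $k_2=\int x^2K>0$. The difference of the two sides belongs to $\mathcal A$ and is supported in $[-2,2]$. If $L$ is large, then $h/b$ is small throughout $\mathcal N$. So (4.2) and (4.4) show that the main term is at least a positive constant times
$$
b^{-\gamma}(h/b)^2b^\beta=h^2b^{\theta-1}.
$$

For the remainder, Lemma 4.1 gives $|U|\lesssim b^\gamma$. It also gives, for any fixed $\varepsilon\in(0,1)$ and large $n$,
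$$
|\nabla_tU|\lesssim b^\gamma(t/b)^2+(t/b)t^{\gamma/2}+t^\gamma\lesssim\varepsilon(t/b)^2+\varepsilon^{-1}t^\gamma .
$$
By (4.9), $|\int(\rho_h*g)U|\lesssim\{\varepsilon+o(1)\}h^2b^{\theta-1}$. Since $\varepsilon$ is arbitrary, (4.16) holds.

*Case 2: all other parameter values.* Then $b=Lb_n$ and $h/b\to0$. Since $h_n$ and $b_n$ are powers of $n$, we have $h_n^2b_n^{\theta-1}\le h_n^\beta$, which forces $\theta<1$ and $\beta<2$. Let $\chi$ be the convolution of $M_b$ with the indicator of $S^{2b}$. It equals 1 on $S^b$ and vanishes off $S^{3b}$. The first two parts of (4.16) follow from C.3(a).

We first show that, for some $c_1>0$,
$$
t^{-\beta}\int\nabla_tg\,\nabla_tW\to-c_1. \tag{4.17}
$$
For $\gamma>0$ this follows from (4.3) and (4.4). For $\gamma=0$, the integral off $S^t$ is $o(t)$, because $\nabla_tg=O(t)$ there and $\|\nabla_tW\|_1\to0$. Each atom $y$ contributes
$$
2t\{g(y+)-g(y-)\}\{W(y+)-W(y-)\}+o(t).
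$$
The product of the jumps is negative if $w(y)>0$ and zero otherwise, so (4.17) holds in this case too.

Next we show that, uniformly for $t\le b$,
$$
\|\nabla_t\{(1-\chi)W\}\|_\infty=O\{(t/b)^2\}+o(t^\gamma). \tag{4.18}
$$
This is trivial for $t\ge b/4$. For $t<b/4$, only points $x$ at distance at least $3b/4$ from $S$ matter. At such points, by C.3(a),
$$
|\nabla_tV(x)|\lesssim t^{1+\theta}+t^2\int|x-y|^{\theta-2}d\mu(y)\lesssim t^{1+\theta}+t^2b^{\gamma-2}.
$$
Also $\omega_t(x)^2=o(t^\gamma)$. If $\gamma>0$ this is (4.6), and if $\gamma=0$ it holds because $\omega_t(x)$ is an increment of $H_0$. Now (4.7) and the product rule for differences give (4.18).

Apply (4.11) with $U=\chi W$. By (4.2), (4.17) and (4.18), uniformly for $t\le b$,
$$
\Psi(t)=-\{c_1+o(1)\}t^\beta+O\{t^{1+\theta}(t/b)^2\}.
$$
Since $\beta<2$ and $b/h\to\infty$, summing the geometric series gives, uniformly for $y\le h$,
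$$
\Phi(y)=\Big\{\frac{c_1}{4-2^\beta}+o(1)\Big\}y^\beta+O(y^2b^{\theta-1}).
$$
The constant in the last term does not depend on $L$. Integration by parts shows that $\int_0^1y^\beta\rho(y)\,dy=\beta\int_0^1y^\beta K(y)\,dy>0$. Hence (4.10) gives
$$
T_h(\chi)=\{c_2+o(1)+O(L^{\theta-1})\}\,h^\beta
$$
with $c_2>0$. Taking $L$ large proves (4.16). □
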